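\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Remark}[Lemma]{Remark}

\title{Controlling the Risk of Ruin: A Short Proof for Phased Releases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A phased release exposes a product change to users in stages, and the loss it causes along the way cannot be observed directly. Li, Mao and Bojinov showed that stage-wise risk tolerances $\Delta_t$ keep the probability of overrunning a loss budget below $1-\prod_t(1-\Delta_t)$, and they built a ramp-up algorithm on this theorem. We give a short proof of the theorem, including its equality case, for data-dependent tolerances and stopping times. The proof rests on one inequality: a stage may shrink the posterior probability of being within budget by at most the factor $1-\Delta_t$. The algorithm satisfies this inequality simply because probabilities are at most one. Its two validity theorems therefore follow as well, without the stochastic domination arguments of the original proofs and, for the robustness theorem, without independence.
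\end{abstract}

\section{Introduction}
Technology companies seldom ship an update to all of their users at once. They run a sequence of randomized experiments and enlarge the treated group as evidence accumulates \cite{xu2018,zhao2019}. Small groups limit the harm done by a bad update, but they also delay a good one, so the experimenter needs a rule that says how large the next group may safely be.

Li, Mao and Bojinov \cite{li2023} derive such a rule from a budget $B<0$ on the cumulative treatment effect $R_t$ among treated units. Their main result, \cite[Theorem 3.1]{li2023}, reduces the requirement $\PP(R_T>B)\ge1-\delta$ to one constraint per stage. Their Theorems 3.2 and 3.3 apply it to an explicit algorithm, first for Gaussian outcomes and then for independent outcomes.

This paper proves all three results from the inequality
\begin{equation}\label{eq:step}
\PP(R_t>B\mid\Fc_{t-1})\ \ge\ (1-\Delta_t)\,\PP(R_{t-1}>B\mid\Fc_{t-1}),\tag{$\star$}
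\end{equation}
where $\Fc_{t-1}$ is the information available before stage $t$. Dividing \eqref{eq:step} by $\prod_{k\le t}(1-\Delta_k)$ and taking expectations gives the guarantee. The hypothesis of the main theorem implies \eqref{eq:step} in one line. So does the test that the algorithm performs, and so does treating nobody. Two auxiliary assertions of \cite{li2023}, on empty stages and on the form of a robustness condition, need a qualification. We state them with it and show in Section~\ref{sec:examples} that it cannot be omitted.

\subsection{Literature review}
The closest work is \cite{li2023}, to which the model, the algorithm and the three theorems are due; we follow the numbering of its arXiv version. We know of no other proof of these theorems. For a fixed horizon and fixed tolerances, the expectation of \eqref{eq:step} is the recurrence in \cite[Appendix A]{li2023}, so that recurrence is not new. Our argument differs in two respects.

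First, \cite{li2023} bounds the probability of ruin from above. This involves splitting on earlier ruin, splitting again on whether survival has zero posterior probability, removing the latter case with a rule that halts treatment, and handling the first stage separately. We bound the probability of survival from below, and none of this work is needed. The same computation covers random horizons and tolerances, which \cite{li2023} allows but treats as constants in its proof.

Second, the hypothesis of the main theorem conditions on the unobserved event $\{R_{t-1}>B\}$, whereas the algorithm's test does not. In \cite{li2023} the two are connected by a truncation inequality (Lemma B.1), a stochastic domination lemma proved by Gaussian regression (Lemma 3.2) and, for non-Gaussian outcomes, an induction showing that the conditioning event has positive probability (Appendix D). We never compare the two conditions, because each implies \eqref{eq:step} directly.

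Related ideas occur elsewhere. In stochastic control, Wang and Gros \cite[Proposition 1]{wang2021} let each policy update reduce the remaining probability of safety by at most a fixed factor, and obtain a product bound over a fixed horizon. Inequality \eqref{eq:step} has the same form. Product corrections in multiple testing go back to \v{S}id\'ak \cite{sidak1967}, and their online version \cite{tian2019} assumes independence. Zhao, Liu and Deb \cite{zhao2019} choose ramp sizes by inverting a Gaussian posterior tail bound one stage at a time. Dividing by a predictable product is a standard martingale device, and the posterior calculation in Appendix~\ref{app:gauss} is textbook Bayesian analysis \cite{gelman1995}.

\paragraph{Notation.} We write $\ind_A$ for the indicator of an event $A$ and $\Phi$ for the standard normal distribution function. For a $\sigma$-algebra $\Fc$, we set $\PP(E\mid A,\Fc):=\PP(E\cap A\mid\Fc)/\PP(A\mid\Fc)$ wherever the denominator is positive. Relations between random variables hold almost surely.

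\section{Experiments under a risk-of-ruin constraint}\label{sec:setting}
At stage $t=1,2,\dots$ a known set $\Nc_t$ of $N_t$ units arrives. Unit $i$ has potential outcomes $Y_{i,t}(0)$ under control and $Y_{i,t}(1)$ under treatment, and only the one for its assigned arm is seen. The assignments and observed outcomes of the first $t$ stages generate $\Fc_t$, and $\Fc_0$ is trivial. The experimenter picks an $\Fc_{t-1}$-measurable size $m_t$ and draws a treatment group $\Tc_t\subseteq\Nc_t$ of that size, using only past data and independent randomization.

\begin{Definition}[Cost]
Stage $t$ has cost $r_t:=\sum_{i\in\Tc_t}\big(Y_{i,t}(1)-Y_{i,t}(0)\big)$, with negative values meaning a loss. Put $R_0:=0$ and $R_t:=r_1+\dots+r_t$.
\end{Definition}

In general $R_t$ is not $\Fc_t$-measurable. In Section~\ref{sec:decompose} the costs may be any real random variables with $r_t=0$ whenever $m_t=0$.

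Fix a budget $B<0$ and a tolerance $\delta\in[0,1)$. The experiment ends at a stopping time $T$ of $(\Fc_t)$. Before stage $t\le T$, the experimenter chooses an $\Fc_{t-1}$-measurable stage budget $b_t$ and stage tolerance $\Delta_t\in[0,1)$. For $t>T$ we set $m_t=0$, $b_t=B$ and $\Delta_t=0$; this preserves measurability because $\{t>T\}\in\Fc_{t-1}$. Write
\[
A_t:=\{R_t>B\},\qquad \Pi_t:=\prod_{k=1}^t(1-\Delta_k),
\]
so that $A_0$ is the sure event and $\Pi_0=1$.

We allow $T=\infty$, in which case $\Pi_T:=\lim_t\Pi_t$ and we read ``$R_T>B$'' as ``$R_t>B$ for infinitely many $t$'' (see Remark~\ref{rem:infinite}). Since $R_t$ is constant after a finite $T$, in every case
\[
\{R_T>B\}=\limsup_t A_t .
\]

\begin{Definition}[RRC experiment \cite{li2023}]
An experiment is $(\delta,B)$-\emph{risk-of-ruin-constrained}, or $(\delta,B)$-RRC, if $\PP(R_T>B)\ge1-\delta$.
\end{Definition}

\section{Model and the guarantees}

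\subsection{Decompose the risk of ruin in one step}\label{sec:decompose}
The following is the main theorem of \cite{li2023}. The results of this subsection are proved in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
Suppose that
\begin{enumerate}[label=(\roman*)]
\item $b_t\ge B$ for all $t\le T$;
\item $\Pi_T\ge1-\delta$;
\item $\PP(r_1\le b_1)\le\Delta_1$;
\item $\PP(R_t\le b_t\mid A_{t-1},\Fc_{t-1})\le\Delta_t$ for $2\le t\le T$, wherever $\PP(A_{t-1}\mid\Fc_{t-1})>0$.
\end{enumerate}
Then $\PP(R_T>B)\ge1-\delta$. If (i)--(iv) are equalities and every $r_t\le0$, then $\PP(R_T>B)=1-\delta$.

Moreover, (iii) and (iv) hold for the experiment that treats nobody, provided that the $b_t$ are negative. They also hold at any single stage with $m_t=0$ and $b_t=B$.
\end{Theorem}

The statement in \cite{li2023} additionally requires $m_t=0$ wherever $\PP(A_{t-1}\mid\Fc_{t-1})=0$. We do not need that assumption. Our only tool is the next lemma.

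\begin{Lemma}[One-step criterion]\label{lem:step}
If $\Pi_T\ge1-\delta$ and \eqref{eq:step} holds for all $t\le T$, then $\PP(R_T>B)\ge1-\delta$. Equality holds if both hypotheses are equalities and the events $A_t$ decrease.
\end{Lemma}

The lemma also applies when nothing is conditioned on $A_{t-1}$, and this is the form that the algorithm needs.

\begin{Corollary}[Posterior tail test]\label{cor:test}
Assume (i) and (ii). If at each stage $t\le T$ either $m_t=0$ or
\begin{equation}\label{eq:tail}
\PP(R_t\le b_t\mid\Fc_{t-1})\le\Delta_t,
\end{equation}
then the experiment is $(\delta,B)$-RRC.
\end{Corollary}

A union bound would require $\sum_t\Delta_t\le\delta$, which is more restrictive than (ii). The corollary obtains the product bound with no assumption on the dependence between stages.

\subsection{Gaussian outcome model}

\begin{Definition}[Gaussian outcomes \cite{li2023}]\label{def:gauss}
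The unknown means $\theta(w)\sim N(\mu_0(w),\sigma_0(w)^2)$, $w=0,1$, are independent. Given these means, all potential outcomes are independent and $Y_{i,t}(w)\sim N(\theta(w),\sigma(w)^2)$. The hyperparameters $\mu_0(w)$, $\sigma_0(w)>0$ and $\sigma(w)>0$ are known.
\end{Definition}

Let $M_t(w)$ be the number of outcomes observed in arm $w$ through stage $t$, and let $S_t(w)$ be their sum. Define
\begin{equation}\label{eq:post}
\sigma_{p,t}(w)^2:=\left(\frac1{\sigma_0(w)^2}+\frac{M_{t-1}(w)}{\sigma(w)^2}\right)^{-1},\qquad
\mu_{p,t}(w):=\sigma_{p,t}(w)^2\left(\frac{\mu_0(w)}{\sigma_0(w)^2}+\frac{S_{t-1}(w)}{\sigma(w)^2}\right).
\end{equation}
The part of $R_t$ that is unknown before stage $t$ is
\begin{equation}\label{eq:X}
X_t:=R_t-S_{t-1}(1)=\sum_{i\in\Tc_t}Y_{i,t}(1)-\sum_{k\le t}\sum_{i\in\Tc_k}Y_{i,k}(0).
\end{equation}
For a candidate size $m\ge1$, abbreviate $n:=m+M_{t-1}(1)$ and put
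\begin{align*}
\tilde\mu_t(m)&:=m\,\mu_{p,t}(1)-n\,\mu_{p,t}(0),\\
\tilde\sigma_t(m)^2&:=m^2\sigma_{p,t}(1)^2+n^2\sigma_{p,t}(0)^2+m\,\sigma(1)^2+n\,\sigma(0)^2,\\
z_t(m)&:=\big(b_t-S_{t-1}(1)-\tilde\mu_t(m)\big)/\tilde\sigma_t(m).
\end{align*}
When $m=m_t$ we omit the argument. By construction, if $m_t\ge1$ then
\begin{equation}\label{eq:event}
R_t\le b_t\iff X_t\le\tilde\mu_t+z_t\tilde\sigma_t .
\end{equation}

\subsection{Validity of the ramp-size algorithm}
At each stage, Algorithm 1 of \cite{li2023} chooses $b_t\ge B$ and a tolerance with $\Pi_t\ge1-\delta$, and it stops once $\Pi_t=1-\delta$.\footnote{The interval for $\Delta_t$ printed in line 3 of that algorithm has a negative right endpoint. We read it as $[0,\,1-(1-\delta)/\Pi_{t-1}]$, which is what hypothesis (ii) requires.} It returns $\lfloor N_t/2\rfloor$ if this size passes the test $\Phi(z_t(m))\le\Delta_t$. Otherwise it rounds down the real roots of the quadratic equation obtained by squaring $z_t(m)=\Phi^{-1}(\Delta_t)$, and returns the largest of these in $[0,N_t/2]$ that passes the test, or $0$ if there is none. All we use is that (i) and (ii) hold and that
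\begin{equation}\label{eq:rule}
m_t=0\quad\text{or}\quad\Phi(z_t)\le\Delta_t\qquad\text{for every }t\le T.
\end{equation}
The next result contains \cite[Theorem 3.2]{li2023}; its proof is in Appendix~\ref{app:gauss}.

\begin{Theorem}\label{thm:gauss}
Under Definition~\ref{def:gauss}, every experiment satisfying (i), (ii) and \eqref{eq:rule} is $(\delta,B)$-RRC.
\end{Theorem}

\subsection{Robustness to dependent and non-Gaussian outcomes}
Now let the outcomes have an arbitrary joint law. The algorithm still computes $\tilde\mu_t$, $\tilde\sigma_t>0$ and $z_t$ from past data, possibly with estimated variances. At stages with $m_t\ge1$, suppose that $X_t$ has true conditional mean $\breve\mu_t$ and standard deviation $\breve\sigma_t\in(0,\infty)$ given $\Fc_{t-1}$. We prove the following in Appendix~\ref{app:robust}.

\begin{Theorem}\label{thm:robust}
An experiment satisfying (i), (ii) and \eqref{eq:rule} is $(\delta,B)$-RRC if, at each stage with $m_t\ge1$,
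\begin{equation}\label{eq:robust}
\PP\left(\frac{X_t-\breve\mu_t}{\breve\sigma_t}\le z_t\ \middle|\ \Fc_{t-1}\right)\le\Phi(z_t)
\qquad\text{and}\qquad
z_t(\tilde\sigma_t-\breve\sigma_t)\le\breve\mu_t-\tilde\mu_t .
\end{equation}
\end{Theorem}

This is \cite[Theorem 3.3]{li2023} without its assumption of independence across units and stages. There the second condition is printed as $z_t\le(\breve\mu_t-\tilde\mu_t)/(\tilde\sigma_t-\breve\sigma_t)$. The two forms agree when $\tilde\sigma_t>\breve\sigma_t$. When $\tilde\sigma_t<\breve\sigma_t$, the printed form is not sufficient, as we show below.

\section{Examples}\label{sec:examples}

\paragraph{The tail test does not imply (iv)}
Let $B=b_1=b_2=-1$, $\Delta_1=\Delta_2=1/2$ and $\delta=3/4$. Let $\xi\in\{0,1\}$ be a fair coin that is never observed, and set $R_1=-2\xi$ and $R_2=-2(1-\xi)$. Both stages satisfy \eqref{eq:tail}, yet $\PP(R_2\le b_2\mid A_1)=1$. So a route from \eqref{eq:tail} through (iv) needs an assumption on dependence, while the route through \eqref{eq:step} does not. The difference is that \eqref{eq:step} also counts paths that return within budget.

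\paragraph{Empty stages}
The last sentence of \cite[Theorem 3.1]{li2023} asserts, with no condition on $b_t$, that treating nobody satisfies the stage constraints. If $m_1=0$ and $b_1\ge0$, however, the left side of (iii) is $1$. Likewise, take $B=b_1=-3$, $r_1=-2$, $b_2=-1$ and $m_2=0$. Then the left side of (iv) is $1$ at $t=2$. This explains the conditions at the end of Theorem~\ref{thm:main}. Inequality \eqref{eq:step} holds at every empty stage, whatever $b_t$ is.

\paragraph{Underestimated variance}
Run the algorithm with $N_1=2$, $B=b_1=-2$, $\delta=\Delta_1=\Phi(-2)$, $\mu_0(w)=0$ and $\sigma_0(w)^2=\sigma(w)^2=1/4$. Then $\tilde\mu_1(1)=0$, $\tilde\sigma_1(1)=1$ and $z_1(1)=-2$, so it treats one unit and stops. Suppose that the potential outcomes are in fact independent $N(0,2)$ variables, so that $\breve\mu_1=0$ and $\breve\sigma_1=2$. The first condition in \eqref{eq:robust} holds with equality, and the quotient form of the second reads $-2\le0$. Nevertheless $\PP(R_1\le B)=\Phi(-1)>\delta$.

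\begin{thebibliography}{9}

\bibitem{gelman1995}
A.~Gelman, J.~B. Carlin, H.~S. Stern and D.~B. Rubin.
\newblock \emph{Bayesian Data Analysis}.
\newblock Chapman and Hall, 1995.

\bibitem{li2023}
Y.~Li, J.~Mao and I.~Bojinov.
\newblock Balancing risk and reward: An automated phased release strategy.
\newblock arXiv:2305.09626, 2023.
\newblock Conference version: Balancing risk and reward: A batched-bandit strategy for automated phased release, \emph{NeurIPS}, 2023.

\bibitem{sidak1967}
Z.~\v{S}id\'ak.
\newblock Rectangular confidence regions for the means of multivariate normal distributions.
\newblock \emph{Journal of the American Statistical Association}, 62:626--633, 1967.

\bibitem{tian2019}
J.~Tian and A.~Ramdas.
\newblock Online control of the familywise error rate.
\newblock arXiv:1910.04900, 2019.

\bibitem{wang2021}
K.~Wang and S.~Gros.
\newblock Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints.
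\newblock arXiv:2110.04570, 2021.

\bibitem{xu2018}
Y.~Xu, W.~Duan and S.~Huang.
\newblock SQR: Balancing speed, quality and risk in online experiments.
\newblock In \emph{Proceedings of KDD}, 2018.

\bibitem{zhao2019}
Z.~Zhao, M.~Liu and A.~Deb.
\newblock Safely and quickly deploying new features with a staged rollout framework using sequential test and adaptive experimental design.
\newblock arXiv:1905.10493, 2019.

\end{thebibliography}

\appendix

\section{From single stages to the whole experiment}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $t>T$, \eqref{eq:step} is trivially an equality, so it holds for all $t$. The variable $\Pi_t$ is $\Fc_{t-1}$-measurable and at least $1-\delta$. Dividing \eqref{eq:step} by $\Pi_t$ and taking expectations therefore gives
\begin{equation}\label{eq:chain}
\frac{\PP(A_t)}{1-\delta}\ \ge\ \E\frac{\ind_{A_t}}{\Pi_t}\ \ge\ \E\frac{\ind_{A_{t-1}}}{\Pi_{t-1}}\ \ge\ \cdots\ \ge\ \E\frac{\ind_{A_0}}{\Pi_0}=1 .
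\end{equation}
Hence $\PP(R_T>B)=\PP(\limsup_tA_t)\ge\limsup_t\PP(A_t)\ge1-\delta$.

In the equality case, every expectation in \eqref{eq:chain} equals $1$, and $\ind_{A_t}/\Pi_t$ converges boundedly to $\ind_{\{R_T>B\}}/(1-\delta)$. Thus $\PP(R_T>B)=1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (iii) is the case $t=1$ of (iv), since $A_0$ is sure and $\Fc_0$ is trivial. Let $t\le T$ and $p:=\PP(A_{t-1}\mid\Fc_{t-1})$. Where $p=0$, \eqref{eq:step} is trivial. Elsewhere, (i) and (iv) give
\begin{equation}\label{eq:verify}
\PP(A_t\mid\Fc_{t-1})\ \ge\ p\;\PP(R_t>b_t\mid A_{t-1},\Fc_{t-1})\ \ge\ (1-\Delta_t)\,p .
\end{equation}
This is \eqref{eq:step}, so Lemma~\ref{lem:step} gives the bound.

If (i)--(iv) are equalities and $r_t\le0$, then $b_t=B$ and $A_t\subseteq A_{t-1}$. Both steps of \eqref{eq:verify} are then equalities, and both sides of \eqref{eq:step} vanish where $p=0$. So the equality case of the lemma applies.

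Finally, if nobody is treated and $b_t<0$, then $R_t=0>b_t$. If $m_t=0$ and $b_t=B$, then $R_t=R_{t-1}>b_t$ on $A_{t-1}$. In both cases the left side of (iv) is $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
On the event $\{m_t=0\}\in\Fc_{t-1}$ we have $R_t=R_{t-1}$, so \eqref{eq:step} holds. Off this event, (i) and \eqref{eq:tail} give
\[
\PP(A_t\mid\Fc_{t-1})\ \ge\ 1-\Delta_t\ \ge\ (1-\Delta_t)\,\PP(A_{t-1}\mid\Fc_{t-1}).
\]
Apply Lemma~\ref{lem:step}.
\end{proof}

\begin{Remark}[Infinite horizon]\label{rem:infinite}
In Theorem~\ref{thm:main} and Corollary~\ref{cor:test}, ``for infinitely many $t$'' can be replaced by ``for all large $t$''. Indeed, either set of hypotheses gives $\PP(A_{t-1}\setminus A_t)\le\E\Delta_t$, and $\sum_t\Delta_t\le-\log(1-\delta)$. By the Borel--Cantelli lemma, the budget is almost surely crossed only finitely often. If $R_t$ converges, its limit is thus at least $B$ with probability at least $1-\delta$. A strict inequality for the limit is false in general: take $R_t=B(1-2^{-t})$, $b_t=B$ and $\Delta_t=0$.
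\end{Remark}

\section{Validity for Gaussian outcomes}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Fix a stage with $m_t\ge1$, and condition on $\Fc_{t-1}$ and $\Tc_t$. The joint density of the means, outcomes and assignments through stage $t$ is the Gaussian density of Definition~\ref{def:gauss} times the probabilities of the successive assignments. These probabilities depend only on the data being conditioned on, so they cancel in Bayes' formula.

Completing the square shows that $\theta(0)$ and $\theta(1)$ are conditionally independent, with laws $N(\mu_{p,t}(w),\sigma_{p,t}(w)^2)$ given by \eqref{eq:post}. For the outcomes not yet observed, the errors $Y_{i,k}(w)-\theta(w)$ remain $N(0,\sigma(w)^2)$, independent of each other and of the means.

No outcome in the sums of \eqref{eq:X} has been observed before stage $t$. Hence, with $n=m_t+M_{t-1}(1)$,
\[
X_t=m_t\,\theta(1)-n\,\theta(0)+\varepsilon,\qquad \varepsilon\sim N\big(0,\ m_t\,\sigma(1)^2+n\,\sigma(0)^2\big),
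\]
where the three terms are conditionally independent. So $X_t$ has conditional law $N(\tilde\mu_t,\tilde\sigma_t^2)$. This law depends on $\Tc_t$ only through $m_t$, and it is therefore also the law given $\Fc_{t-1}$ alone. By \eqref{eq:event} and \eqref{eq:rule},
\[
\PP(R_t\le b_t\mid\Fc_{t-1})=\Phi(z_t)\le\Delta_t .
\]
Corollary~\ref{cor:test} completes the proof.
\end{proof}

\section{Validity for general outcomes}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Fix a stage with $m_t\ge1$. The second condition in \eqref{eq:robust} says that $\tilde\mu_t+z_t\tilde\sigma_t\le\breve\mu_t+z_t\breve\sigma_t$. Using \eqref{eq:event}, the first condition and \eqref{eq:rule} in turn, we get
\[
\PP(R_t\le b_t\mid\Fc_{t-1})\ \le\ \PP(X_t\le\breve\mu_t+z_t\breve\sigma_t\mid\Fc_{t-1})\ \le\ \Phi(z_t)\ \le\ \Delta_t .
\]
Corollary~\ref{cor:test} again completes the proof.
\end{proof}

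\end{document}
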